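# Sharp robust error estimates for the discretization of regularized bang-bang control problems

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the variational discretization of Tikhonov-regularized linear-quadratic control problems with box constraints. We assume that the adjoint operator maps into $L^\infty$, and that the set where the unregularized adjoint state has modulus at most $\epsilon$ has measure $O(\epsilon^\kappa)$. We prove one discretization error estimate for all regularization parameters $\alpha\in[0,1]$. It has the classical order for fixed $\alpha>0$ and the bang-bang order for $\alpha=0$, which answers a question of D. Wachsmuth. If the $L^2$ consistency bound does not exceed the $L^\infty$ one, the estimate is sharp within the class of abstract operators considered. For $\kappa\le1$, the best $L^1$ rate of the controls that is uniform in $\alpha$ has the exponent $\min\{\kappa,(1+\kappa)/(3-\kappa^2)\}$ with respect to the consistency error. For the Poisson equation on a convex polytope, with interior control region, bounded target, linear elements on quasi-uniform meshes and $\kappa=1$, the errors of the state in $L^2$ and of the control in $L^1$ are $O(h^2(2+|\log(\alpha+h^2)|)^2)$.

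**Keywords.** Optimal control, bang-bang control, Tikhonov regularization, variational discretization, sharp error estimates.

**AMS classification.** 49K20, 49M25, 49N45, 65K15

## 1 Introduction

This article concerns the problem

$$\min\ \tfrac12\|Su-z\|_Y^2\quad\text{subject to}\quad u_a\le u\le u_b\ \text{ a.e. on }D, \tag{P}$$

where $S$ is a bounded linear operator from $L^2(D)$ into a Hilbert space $Y$. Adding $\frac\alpha2\|u\|_{L^2(D)}^2$ to the objective gives problem $(\mathrm P_\alpha)$. Replacing $S$ in $(\mathrm P_\alpha)$ by an operator $S_h$ of finite rank gives problem $(\mathrm P_{\alpha,h})$. The controls are left undiscretized, following Hinze [7]. We ask how the distance between the solutions $u_\alpha$ and $u_{\alpha,h}$ depends on $\alpha$ and on the consistency error $\delta$ of $S_h$.

For fixed $\alpha>0$ the control error is $O(\delta/\alpha)$ [7]. The case $\alpha=0$ was treated by Deckelnick and Hinze [1] under a measure condition with exponent $\kappa$, Assumption 1 below. The same condition yields regularization error estimates [14, 15], which von Daniels [2] improved to $\|u_\alpha-u_0\|_{L^1}\le c\alpha^\kappa$.

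The first estimates that are robust as $\alpha\searrow0$ are due to D. Wachsmuth [13, Theorem 2.3]. For fixed $\alpha>0$ they lose half of the order in the state, and the bound for the control does not tend to zero with $\delta$. The discussion after that theorem asks for a robust estimate that retains the known orders both for $\alpha>0$ and for $\alpha=0$.

Von Daniels and Hinze [3] later obtained robust estimates for a parabolic problem. These measure the distance to the solution of (P) and therefore contain the regularization error. For $\alpha=0$ and $\kappa\le1$, the control rate $\delta^\kappa$ can be found in [5, Theorem 3.1]. Unregularized problems with nonlinear state equations are studied in [6, 8]. These works do not give the order of $u_\alpha-u_{\alpha,h}$ between the two limiting cases. For instance, if $\kappa=1$ and $\alpha=\sqrt\delta$, both the classical estimate and a comparison with $u_0$ give only $O(\sqrt\delta)$. We show that the error in $L^1$ is $O(\delta)$.

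Our main result, Theorem 2.5, answers the question of [13] under the assumptions made there. For $\kappa\ge1$ it gives

$$\|u_\alpha-u_{\alpha,h}\|_{L^1}\le c\,\delta(\alpha+\delta)^{\kappa-1}\qquad\text{for all }\alpha\in[0,1].$$

The same formula is false for $\kappa<1$, where the error has three regimes, see (2.3). Theorem 3.2 shows that in the abstract setting all regimes are attained, provided the $L^2$ consistency bound is at most the $L^\infty$ one. One consequence is that, among exponents $\kappa<1$, the rate $\delta^\kappa$ of the unregularized problem is guaranteed uniformly in $\alpha$ exactly when $\kappa\le(\sqrt5-1)/2$. Section 4 applies the upper bounds to finite elements.

The proofs rest on a growth estimate centered at $u_\alpha$ instead of $u_0$, with constants independent of $\alpha$.

### Notation

We write $\|\cdot\|_q$ for the norm of $L^q(D)$ and $(\cdot,\cdot)$ for the inner product of $L^2(D)$. Generic constants $c>0$ never depend on $\alpha$ or $h$. In Sections 1 and 2 they depend only on the numbers $\kappa,K,L,M$ introduced below. Throughout, $\alpha\in[0,1]$.

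### 1.1 Assumptions and preliminary results

Let $(D,\Sigma,\mu)$ be a finite measure space. The adjoints $S^*$ and $S_h^*$ are assumed to map $Y$ into $L^\infty(D)$. With $L:=\|S^*\|_{\mathcal L(Y,L^\infty(D))}$ we have

$$\|Sv\|_Y\le L\|v\|_1\qquad\text{for all }v\in L^2(D). \tag{1.1}$$

The bounds satisfy $-M\le u_a\le u_b\le M$ for some $M\ge1$, and $U_{ad}$ is the set of admissible controls. All three problems have solutions. The optimal states are unique, and so are the controls if $\alpha>0$ [13, Proposition 1.1]. For $\alpha=0$, the symbol $u_{0,h}$ stands for an arbitrary discrete solution.

### 1.2 Optimality conditions

Put

$$y_\alpha:=Su_\alpha,\quad p_\alpha:=S^*(y_\alpha-z),\quad y_{\alpha,h}:=S_hu_{\alpha,h},\quad p_{\alpha,h}:=S_h^*(y_{\alpha,h}-z),$$

and $\lambda_\alpha:=\alpha u_\alpha+p_\alpha$. The solutions are characterized by

$$(\lambda_\alpha,v-u_\alpha)\ge0,\qquad(\alpha u_{\alpha,h}+p_{\alpha,h},v-u_{\alpha,h})\ge0\qquad\text{for all }v\in U_{ad}. \tag{1.2}$$

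These inequalities also hold pointwise [11, Lemma 2.26]. Hence

$$(\lambda_\alpha,v-u_\alpha)=\int_D|\lambda_\alpha|\,|v-u_\alpha|\,d\mu\qquad\text{for all }v\in U_{ad}. \tag{1.3}$$

### 1.3 Regularization error estimate

**Assumption 1.** There are $\kappa,K>0$ such that $\mu\{|p_0|\le\epsilon\}\le K\epsilon^\kappa$ for all $\epsilon>0$.

Under this assumption $u_0$ is unique and bang-bang. If $|w|\le2M$, splitting $D$ at the level $|p_0|=s$ gives

$$\|w\|_1\le2MKs^\kappa+\frac1s\int_D|p_0||w|\,d\mu\qquad\text{for all }s>0. \tag{1.4}$$

This device goes back to [15], see also [2, Lemma 8]. The choice $s=2\alpha M$ yields

$$\alpha M\|w\|_1\le c\alpha^{1+\kappa}+\frac12\int_D|p_0||w|\,d\mu, \tag{1.5}$$

which is trivially true for $\alpha=0$ as well. We set

$$\nu:=\min\{1,(1+\kappa)/2\}.$$

The next result is essentially [2, Theorem 11]. We include the short proof.

**Proposition 1.1.** *Under Assumption 1,*

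$$\int_D|p_0||u_\alpha-u_0|\,d\mu+\|y_\alpha-y_0\|_Y^2\le c\alpha^{1+\kappa},\qquad\|u_\alpha-u_0\|_1\le c\alpha^\kappa,\qquad\|\lambda_\alpha-p_0\|_\infty\le c\alpha^\nu.$$

*Proof.* Take $v=u_0$ in the first inequality of (1.2), and use $p_\alpha=p_0+S^*(y_\alpha-y_0)$ together with (1.3) for $\alpha=0$. This bounds the left-hand side of the first claim by $\alpha M\|u_\alpha-u_0\|_1$, and (1.5) proves that claim. The second follows from (1.4) with $s=\alpha$. The third follows from $\|\lambda_\alpha-p_0\|_\infty\le\alpha M+L\|y_\alpha-y_0\|_Y$. $\square$

### 1.4 Known discretization error estimates

Define the residuals

$$e:=(S-S_h)u_{\alpha,h},\qquad r:=(S^*-S_h^*)(y_{\alpha,h}-z).$$

**Assumption 2.** There are positive numbers $\delta_2=\delta_2(h)$ and $\delta_\infty=\delta_\infty(h)$ such that, for all $\alpha$,

$$\|e\|_Y+\|r\|_2\le\delta_2,\qquad\|r\|_\infty\le\delta_\infty.$$

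The classical estimate [7], [12, Proposition 1.8] reads

$$\|y_\alpha-y_{\alpha,h}\|_Y+\alpha^{1/2}\|u_\alpha-u_{\alpha,h}\|_2\le c\,\alpha^{-1/2}\delta_2\qquad(\alpha>0). \tag{1.6}$$

Let $d=1/(2-\kappa)$ for $\kappa\le1$ and $d=(1+\kappa)/2$ for $\kappa>1$. Under Assumptions 1 and 2, and for $h$ in a bounded range, [13, Theorem 2.3] states

$$\begin{aligned}
\|y_\alpha-y_{\alpha,h}\|_Y&\le c\big(\delta_2+\delta_\infty^d+\alpha^{d-1/2}\delta_\infty^{1/2}\big),\\
\|p_\alpha-p_{\alpha,h}\|_\infty&\le c\big(\delta_2+\delta_\infty^{\min(d,1)}+\alpha^{d-1/2}\delta_\infty^{1/2}\big),\\
\|u_\alpha-u_{\alpha,h}\|_1&\le c\big(\delta_2^\kappa+\delta_\infty^{\kappa\min(d,1)}+\alpha^{\kappa(d-1/2)}\delta_\infty^{\kappa/2}+\alpha^{\kappa\min(d,1)}\big).
\end{aligned} \tag{1.7}$$

Neither (1.6) nor (1.7) is used in our proofs.

## 2 Robust discretization error estimates

We first introduce the functions in which the rates are expressed. For $t>0$ let

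$$\sigma_\alpha(t):=\begin{cases}t&\text{if }t\ge\alpha,\\ \min\{\alpha(\alpha/t)^{1/(1+\kappa)},\ \alpha^\nu\}&\text{if }t<\alpha,\end{cases}$$

and

$$m_\alpha(t):=\sigma_\alpha(t)^\kappa,\qquad\beta_\alpha(t):=\frac t{\max\{\alpha,t\}},\qquad\psi_\alpha:=\beta_\alpha m_\alpha,\qquad\omega_\alpha(t):=\min\Big\{\psi_\alpha(t),\sqrt{t\psi_\alpha(t)}\Big\}. \tag{2.1}$$

In the worst case, a perturbation of size $t$ of the adjoint state moves the control by $\beta_\alpha(t)$ on a set of measure $m_\alpha(t)$. Explicitly,

$$\psi_\alpha(t)=t\max\{\alpha,t\}^{\kappa-1}\qquad\text{if }\kappa\ge1, \tag{2.2}$$

while for $\kappa<1$

$$\psi_\alpha(t)=\begin{cases}t^\kappa&\text{if }t\ge\alpha,\\ \alpha^\kappa(t/\alpha)^{1/(1+\kappa)}&\text{if }\alpha^{(3-\kappa^2)/2}\le t<\alpha,\\ \alpha^{\kappa(1+\kappa)/2}\,t/\alpha&\text{if }t<\alpha^{(3-\kappa^2)/2}.\end{cases} \tag{2.3}$$

We always have $\sigma_\alpha(t)\ge\max\{\alpha,t\}$. Each function $F\in\{\psi_\alpha,\omega_\alpha,\beta_\alpha\sqrt{m_\alpha}\}$ is continuous and is piecewise a multiple of a power with exponent in $(0,1+\kappa]$. Hence $F$ is increasing, and

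$$F(\Lambda t)\le\Lambda^{1+\kappa}F(t)\qquad\text{for }\Lambda\ge1. \tag{2.4}$$

Likewise, $t^2m_\alpha(t)$ and $t\psi_\alpha(t)$ are continuous and are piecewise multiples of powers with exponents greater than one.

For $w\in U_{ad}-u_\alpha$ define

$$E(w):=(\lambda_\alpha,w)+\alpha\|w\|_2^2+\|Sw\|_Y^2.$$

By (1.3), all three terms are nonnegative. The first lemma is the usual comparison of the optimality conditions, as in [7] and [13, Lemma 2.1], except that the term $(\lambda_\alpha,w)$ is kept.

**Lemma 2.1.** *The error $w=u_{\alpha,h}-u_\alpha$ satisfies $E(w)\le(e,Sw)_Y+(r,w)$.*

*Proof.* The definitions give

$$y_{\alpha,h}-y_\alpha=Sw-e,\qquad p_{\alpha,h}-p_\alpha=S^*(Sw-e)-r. \tag{2.5}$$

The second inequality of (1.2) with $v=u_\alpha$ therefore reads $(\lambda_\alpha+\alpha w+S^*Sw-S^*e-r,w)\le0$. $\square$

Next we transfer the weight $|p_0|$ from $u_0$ to $u_\alpha$.

**Lemma 2.2.** *Under Assumption 1, every $w\in U_{ad}-u_\alpha$ satisfies*

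$$\int_D|p_0||w|\,d\mu\le2E(w)+c\alpha^{1+\kappa}.$$

*Proof.* Denote the integral by $N$. From $|w|\le|u_\alpha+w-u_0|+|u_\alpha-u_0|$ and (1.3) for $\alpha=0$ we get

$$N\le(p_0,w)+2(p_0,u_\alpha-u_0).$$

Since $p_0=\lambda_\alpha-\alpha u_\alpha-S^*(y_\alpha-y_0)$,

$$(p_0,w)\le(\lambda_\alpha,w)+\alpha M\|w\|_1+\|Sw\|_Y^2+\tfrac14\|y_\alpha-y_0\|_Y^2.$$

Proposition 1.1 and (1.5) now give $N\le E(w)+c\alpha^{1+\kappa}+N/2$. $\square$

The following growth estimate is the core of the argument.

**Lemma 2.3.** *Let Assumption 1 hold. For every $\epsilon>0$ there is $c_\epsilon=c_\epsilon(\kappa,K,L,M)$ such that*

$$t\Big(\|w\|_1+\sqrt{m_\alpha(t)}\,\|w\|_2\Big)\le\epsilon E(w)+c_\epsilon\,t\psi_\alpha(t)$$

*for all $\alpha\in[0,1]$, $t>0$ and $w\in U_{ad}-u_\alpha$.*

*Proof.* We omit the arguments of $E,\sigma,m,\beta,\psi$ and first prove

$$\|w\|_1\le c\,(E/t+\psi). \tag{2.6}$$

For $t\ge\alpha$, this follows from (1.4) with $s=t$ and Lemma 2.2.

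Let $t<\alpha$, so that $\beta=t/\alpha$ and $\sigma>t$. For every $s>0$, the Cauchy–Schwarz inequality and $\alpha\|w\|_2^2\le E$ give

$$\int_{\{|p_0|\le s\}}|w|\,d\mu\le\Big(\frac{Ks^\kappa E}\alpha\Big)^{1/2}\le\frac Et+K\beta s^\kappa. \tag{2.7}$$

It remains to treat the set $\{|p_0|>s\}$ for some $s\le c\sigma$. There are two cases.

If $\sigma=\alpha(\alpha/t)^{1/(1+\kappa)}$, take $s=\sigma$. Then $\alpha^{1+\kappa}=\beta\sigma^{1+\kappa}=\sigma\psi$, and Lemma 2.2 yields

$$\int_{\{|p_0|>s\}}|w|\,d\mu\le\frac{2E+c\alpha^{1+\kappa}}\sigma\le\frac{2E}t+c\psi.$$

If $\sigma=\alpha^\nu$, then $\|\lambda_\alpha-p_0\|_\infty\le c_1\sigma$ by Proposition 1.1. Take $s=(c_1+1)\sigma$. On $\{|p_0|>s\}$ we have $|\lambda_\alpha|\ge\sigma>t$, so the integral of $|w|$ over this set is at most $E/t$ by (1.3). In both cases (2.7) completes the proof of (2.6).

Applying (2.6) with $\Lambda t$ in place of $t$ and using (2.4), we find

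$$t\|w\|_1\le c\Lambda^{-1}E+c\Lambda^{1+\kappa}t\psi.$$

For large $\Lambda$ this is the required bound for the first term.

For the second term we use

$$\|w\|_2^2\le c\,(\beta E/t+\beta^2m).$$

If $t<\alpha$, this follows from $\|w\|_2^2\le E/\alpha$. If $t\ge\alpha$, it follows from $\|w\|_2^2\le2M\|w\|_1$ and (2.6). Consequently $t\sqrt m\,\|w\|_2\le c(\sqrt{t\psi E}+t\psi)$, and Young's inequality finishes the proof. $\square$

We now estimate the errors by the residuals. The freedom in the exponent $q$ will be used in Section 4.

**Proposition 2.4.** *Let Assumption 1 hold. Suppose that $t_1,t_2>0$ and $q\in[2,\infty]$ satisfy*

$$\|r\|_q\le t_1\,m_\alpha(t_1)^{1/q},\qquad\|e\|_Y\le\max\Big\{t_2,\sqrt{t_2\psi_\alpha(t_2)}\Big\}. \tag{2.8}$$

*Then, with $t=\max\{t_1,t_2\}$ and $c$ independent of $q$,*

$$\begin{aligned}
\|y_\alpha-y_{\alpha,h}\|_Y&\le c\big(\|e\|_Y+\omega_\alpha(t_1)\big),\\
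\|u_\alpha-u_{\alpha,h}\|_1&\le c\,\psi_\alpha(t),\\
\|u_\alpha-u_{\alpha,h}\|_2&\le c\,\beta_\alpha(t)\sqrt{m_\alpha(t)}.
\end{aligned}$$

*Proof.* Let $w=u_{\alpha,h}-u_\alpha$ and $E=E(w)$. Hölder's inequality, the interpolation inequality $\|w\|_{q'}\le\|w\|_1^{1-2/q}\|w\|_2^{2/q}$ and Lemma 2.3 give

$$(r,w)\le t_1\|w\|_1^{1-2/q}\Big(\sqrt{m_\alpha(t_1)}\,\|w\|_2\Big)^{2/q}\le\tfrac14E+c\,t_1\psi_\alpha(t_1). \tag{2.9}$$

By (2.8) and (1.1), the term $(e,Sw)_Y$ is bounded either by $Lt_2\|w\|_1$ or by $\sqrt{t_2\psi_\alpha(t_2)E}$. Using Lemma 2.3 in the first case and Young's inequality in the second, we obtain

$$(e,Sw)_Y\le\tfrac14E+c\,t_2\psi_\alpha(t_2).$$

Lemma 2.1 thus implies $E\le c\,t\psi_\alpha(t)$. Inserting this into Lemma 2.3 proves both control estimates.

For the state, (2.5) shows that it suffices to bound $\|Sw\|_Y$. We combine Lemma 2.1 with (2.9) and $(e,Sw)_Y\le\frac14E+\|e\|_Y^2$ to get

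$$\|Sw\|_Y^2\le E\le c\big(\|e\|_Y^2+t_1\psi_\alpha(t_1)\big). \tag{2.10}$$

This proves the claim if $t_1\le\psi_\alpha(t_1)$, because then $\omega_\alpha(t_1)=\sqrt{t_1\psi_\alpha(t_1)}$. It also proves the claim if $\psi_\alpha(t_1)<t_1\le\|e\|_Y$.

In the remaining case we have $\omega_\alpha(t_1)=\psi_\alpha(t_1)$ and $\|e\|_Y<t_1$. Then (1.1), (2.6) and (2.10) give

$$\|Sw\|_Y\le L\|w\|_1\le c\big(\|e\|_Y^2/t_1+\psi_\alpha(t_1)\big)\le c\big(\|e\|_Y+\omega_\alpha(t_1)\big).\qquad\square$$

This brings us to the main result.

**Theorem 2.5.** *Let Assumptions 1 and 2 hold, and let $\alpha\in[0,1]$. Define*

$$\begin{aligned}
\tau&:=\max\{t>0:\ t\le\delta_\infty,\ t^2m_\alpha(t)\le\delta_2^2\},\\
\tau'&:=\max\{t>0:\ t\le\delta_2,\ t\psi_\alpha(t)\le\delta_2^2\},
\end{aligned} \tag{2.11}$$

*and $\bar\tau:=\max\{\tau,\tau'\}$. Then*

$$\begin{aligned}
\|y_\alpha-y_{\alpha,h}\|_Y&\le c\big(\delta_2+\omega_\alpha(\tau)\big),\\
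\|p_\alpha-p_{\alpha,h}\|_\infty&\le c\big(\delta_2+\delta_\infty+\omega_\alpha(\tau)\big),\\
\|u_\alpha-u_{\alpha,h}\|_1&\le c\,\psi_\alpha(\bar\tau),\\
\|u_\alpha-u_{\alpha,h}\|_2&\le c\,\beta_\alpha(\bar\tau)\sqrt{m_\alpha(\bar\tau)},
\end{aligned}$$

*where $c$ depends only on $\kappa,K,L,M$. If $\delta_2\le\delta_\infty\le1$, then $\bar\tau=\tau$.*

*Proof.* At $t=\tau$ one of the two constraints in (2.11) is an equality. Hence the first condition in (2.8) holds with $t_1=\tau$ and either $q=\infty$ or $q=2$. For the same reason, the second condition holds with $t_2=\tau'$. Proposition 2.4 gives the estimates for state and control.

The adjoint estimate follows from (2.5), since $\|p_\alpha-p_{\alpha,h}\|_\infty\le L\|y_\alpha-y_{\alpha,h}\|_Y+\delta_\infty$.

Finally, we have

$$t^2m_\alpha(t)=\max\{\alpha,t\}\,t\psi_\alpha(t). \tag{2.12}$$

If $\delta_2\le\delta_\infty\le1$, this shows that $\tau'$ is admissible in the definition of $\tau$. $\square$

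The theorem contains the following explicit rates.

**Corollary 2.6.** *Let Assumptions 1 and 2 hold with $\delta_2,\delta_\infty\le1$, let $\alpha\in[0,1]$, and put $\delta:=\delta_2+\delta_\infty$.*

*(i) For $\alpha>0$, the bounds of Theorem 2.5 imply (1.6).*

*(ii) If $\kappa\ge1$, then*

$$\begin{aligned}
\|y_\alpha-y_{\alpha,h}\|_Y&\le c\big(\delta_2+\delta_\infty(\alpha+\delta_\infty)^{\kappa-1}\big),&\|p_\alpha-p_{\alpha,h}\|_\infty&\le c\,\delta,\\
\|u_\alpha-u_{\alpha,h}\|_1&\le c\,\delta(\alpha+\delta)^{\kappa-1},&\|u_\alpha-u_{\alpha,h}\|_2&\le c\,\delta(\alpha+\delta)^{\kappa/2-1}.
\end{aligned}$$

*(iii) If $\kappa<1$ and $\theta:=\min\{\kappa,(1+\kappa)/(3-\kappa^2)\}$, then*

$$\begin{aligned}
\|y_\alpha-y_{\alpha,h}\|_Y+\|p_\alpha-p_{\alpha,h}\|_\infty&\le c\big(\delta_2+\delta_\infty^{(1+\theta)/2}\big),\\
\|u_\alpha-u_{\alpha,h}\|_1&\le c\big(\delta_2^{2\theta/(1+\theta)}+\delta_\infty^\theta\big).
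\end{aligned}$$

*Proof.* (i) By (2.11) and (2.12), $\bar\tau\psi_\alpha(\bar\tau)\le\delta_2^2/\alpha$. Both $\omega_\alpha(t)^2$ and $\alpha\beta_\alpha(t)^2m_\alpha(t)$ are at most $t\psi_\alpha(t)$.

(ii) Use $\tau\le\delta_\infty$, $\bar\tau\le\delta$, $\omega_\alpha\le\psi_\alpha$ and $m_\alpha(t)=\max\{\alpha,t\}^\kappa$.

(iii) Fix $t\le1$ and put $\alpha_*:=t^{2/(3-\kappa^2)}$. By (2.3), the function $\alpha\mapsto\psi_\alpha(t)$ is constant on $[0,t]$, monotone on $[t,\alpha_*]$ and decreasing on $[\alpha_*,1]$. Hence

$$\max_{\alpha\in[0,1]}\psi_\alpha(t)=\max\{\psi_0(t),\psi_{\alpha_*}(t)\}=\max\{t^\kappa,t^{(1+\kappa)/(3-\kappa^2)}\}=t^\theta. \tag{2.13}$$

It follows that $\psi_\alpha(\tau)\le\delta_\infty^\theta$ and $\omega_\alpha(\tau)\le\delta_\infty^{(1+\theta)/2}$. Moreover, $\psi_\alpha(\tau')\le\min\{(\tau')^\theta,\delta_2^2/\tau'\}\le\delta_2^{2\theta/(1+\theta)}$. $\square$

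We compare these rates with (1.7). For $\kappa\ge1$, part (ii) implies (1.7) and is linear in $\delta$ for every fixed $\alpha>0$.

For $\kappa<1$ we have $\theta>\kappa/(2-\kappa)$, because

$$(1+\kappa)(2-\kappa)-\kappa(3-\kappa^2)=(1-\kappa)(2-\kappa^2)>0.$$

Consequently $(1+\theta)/2>d$, $\theta>\kappa d$ and $2\theta/(1+\theta)>\kappa$. So in this case every term of (1.7) that contains $\alpha$ can be deleted, and the remaining exponents of $\delta_\infty$ can be raised. Together with part (i), this answers the question in [13].

**Remark 2.7.** We always have $\psi_\alpha(t)\le\max\{\alpha,t\}^\kappa$. Theorem 2.5 and Proposition 1.1 therefore give $\|u_0-u_{\alpha,h}\|_1\le c(\alpha+\delta)^\kappa$. This recovers the known type of total error estimate [3], and with it the parameter choice $\alpha=\delta_\infty$ of [13].

## 3 Sharpness of the estimates

We construct a single problem for which the four bounds of Theorem 2.5 are attained along a sequence of parameters. It is assembled from blocks with three-dimensional state space. In this section $\mu$ is the Lebesgue measure on $\mathbb R$, also written $|\cdot|$.

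**Lemma 3.1.** *Let $\kappa>0$, $\alpha\in[0,1]$ and $0<\delta_2\le\delta_\infty\le1$. Let $t:=\tau$ be given by (2.11), put $\ell:=\max\{\alpha,t\}$ and $s:=\sigma_\alpha(t)$, and evaluate $m,\beta,\psi,\omega$ at $(\alpha,t)$.*

*There is a problem (P) on a finite union $\hat D$ of intervals, with $|u_a|,|u_b|\le1$ and*

$$\hat Su=\big((\phi_i,u)\big)_{i=1}^3,\qquad\|\phi_i\|_\infty\le6,\qquad|\hat z|\le c(s^\kappa+\sqrt s),$$

*and there is a function $f$ on $\hat D$, with the following properties.*

*(a) $\hat D$ is the union of at most three sets. For each of them there is $\rho\in\{\ell,s\}$ such that its measure is at most $\rho^\kappa$ and $|p_0|\ge\rho/8$ on it.*

*(b) $\|f\|_\infty\le3\delta_\infty$ and $\|f\|_2\le4\delta_2$.*

*(c) Let $u=u_\alpha+w$ be any solution of $(\mathrm P_\alpha)$ with $\frac12((f,u)-1)^2$ added to the objective. Let $\tilde p:=\hat S^*(\hat Su-\hat z)+((f,u)-1)f$ be its adjoint state. Then*

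$$|\hat Sw|\ge\frac\omega{48},\qquad\|\tilde p-p_\alpha\|_\infty\ge\frac{\omega+\delta_\infty}{48},\qquad\|w\|_1\ge\frac\psi{48},\qquad\|w\|_2\ge\frac{\beta\sqrt m}{48}.$$

*Proof.* Note that $\ell\le s\le1$, $t\le\delta_\infty$ and $t\sqrt m\le\delta_2$. Put $\gamma:=\omega/\psi$, so that $\gamma\le1$ and $\gamma^2\le t/\psi$.

Each block contains an interval $P$ of length $\min\{\ell^\kappa,\delta_2^2/\delta_\infty^2\}$, on which

$$u_a=u_b=0,\qquad\phi_1=\phi_3=1,\qquad\phi_2=0,\qquad f=\delta_\infty.$$

This interval does not affect the optimization and serves only to observe the adjoint error. On the rest of $\hat D$ the bounds are $\pm1$. There $f$ will be supported in a set of measure at most $m$ and satisfy $|f|\le3t$, so (b) holds. In both cases below, the bound for $\hat z$ follows from its definition and from $|\hat D|\le3s^\kappa$.

*Case 1: $t\ge\alpha$.* Here $s=\ell=t$, $\beta=1$ and $\psi=m$. Let $\hat D=P\cup B$ with $|B|=m$. On $B$ set $\phi_1=\sqrt t$, $\phi_2=0$ and $\phi_3=\gamma$. Let $\hat z:=\hat S1_B+(\sqrt t,0,0)$.

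The adjoint state of the control $1_B$ equals $-t$ on $B$ and $-\sqrt t$ on $P$. Since $t\ge\alpha$, we get $u_0=u_\alpha=1_B$, and (a) follows.

On $B$ set $f:=-\hat S^*\hat z=-(t+tm+\gamma^2m)$, so that $|f|\le3t$. The gradient of the perturbed objective at $u=0$ vanishes on $B$. Thus $u=0$ is a minimizer. By strict convexity, all minimizers have the same values of $\hat Su$ and $(f,u)$. Hence $\int_Bw=-m$, and so

$$\|w\|_1\ge m,\qquad\|w\|_2\ge\sqrt m,\qquad|(\phi_3,w)|=\gamma m=\omega.$$

On $P$ we have $\tilde p-p_\alpha=-\sqrt t\,m-\omega-\delta_\infty$. This proves (c).

*Case 2: $t<\alpha$.* Now $\ell=\alpha$, $\beta=t/\alpha$, $s\le\alpha^\nu$ and $\beta s^{1+\kappa}\le\alpha^{1+\kappa}$. Let $\hat D=P\cup A\cup B$, where $|A|=\alpha^\kappa/2$ and $B$ consists of two intervals $B_\pm$ of length $m/32$. Put

$$\chi:=1_{B_+}-1_{B_-},\qquad g:=\tfrac121_A+\tfrac\beta21_B,\qquad\bar u:=1_{A\cup B}-g.$$

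On $A\cup B$ set $\phi_1:=\sqrt\alpha\,\bar u$ and $\phi_3:=\gamma\chi$.

If $\kappa\ge1$, let $\varphi:=\phi_2:=0$. If $\kappa<1$, let

$$\varphi:=\tfrac\alpha41_A-s1_B,\qquad\phi_2:=\varphi\big/\sqrt{(\varphi,g)}.$$

This is well defined, and $|\phi_2|\le6$, because $|\varphi|\le s$ and

$$(\varphi,g)=\frac{\alpha^{1+\kappa}}{16}-\frac{\beta s^{1+\kappa}}{32}\ge\frac{\alpha^{1+\kappa}}{32}\ge\frac{s^2}{32}.$$

For every $\kappa$ we have $\phi_2(\phi_2,g)=\varphi$ and $(\phi_3,g)=0$.

Set $\hat z:=\hat S\bar u+(\sqrt\alpha,0,0)$. The adjoint state of $\bar u$ equals $-\alpha\bar u$ on $A\cup B$, so $u_\alpha=\bar u$. The adjoint state $p$ of the control $1_{A\cup B}=\bar u+g$ is given by

$$-p=\sqrt\alpha\,\big(1-(\bar u,g)\big)\phi_1-\varphi.$$

Since $(\bar u,g)\le\frac14|A\cup B|\le\frac14$ and $\bar u\ge\frac12$ on $A\cup B$, we obtain

$$-p\ge\alpha/8\ \text{ on }A\cup P,\qquad-p\ge s/8\ \text{ on }B.$$

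For $\kappa\ge1$ the second bound uses $s=\alpha$. Thus $u_0=1_{A\cup B}$ and $p_0=p$, which proves (a).

On $A\cup B$ set $f:=-\frac t2\chi$. We have $\hat S\chi=(0,0,\gamma|B|)$ and $(f,\bar u)=0$. Therefore the gradient of the perturbed objective at $u=\bar u-\eta\chi$ equals, on $A\cup B$,

$$\Big[\frac t2-\eta\Big(\alpha+\gamma^2|B|+\frac{t^2}4|B|\Big)\Big]\chi.$$

Choose $\eta$ so that the bracket vanishes. From $\gamma^2|B|\le\alpha/16$ and $t^2|B|/4\le\alpha/64$ we get $\beta/3\le\eta\le\beta/2$. Hence $u$ is admissible, and it is the unique minimizer. With $w=-\eta\chi$,

$$\|w\|_1=\eta|B|\ge\frac\psi{48},\qquad\|w\|_2=\eta\sqrt{|B|}\ge\frac{\beta\sqrt m}{12},\qquad|\hat Sw|=\gamma\eta|B|\ge\frac\omega{48}.$$

Finally, $0\le(f,u)=\frac t2\eta|B|\le\frac12$, and on $P$

$$\tilde p-p_\alpha=-\gamma\eta|B|-\big(1-(f,u)\big)\delta_\infty.$$

This proves (c). $\square$

**Theorem 3.2.** *Let $\kappa>0$. Let $(\alpha_k,\delta_{2,k},\delta_{\infty,k})\to0$ with $\alpha_k\in[0,1]$ and $0<\delta_{2,k}\le\delta_{\infty,k}\le1$, and let $\tau_k$ be the corresponding numbers from (2.11).*

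*After passing to a subsequence, there is one problem (P) satisfying Assumption 1 with exponent $\kappa$, and there are finite-rank operators $S_{h_k}$, with the following properties. Assumption 2 holds for all $\alpha$ with $\delta_2(h_k)=C\delta_{2,k}$ and $\delta_\infty(h_k)=C\delta_{\infty,k}$, where $C$ is an absolute constant. For $(\alpha,h)=(\alpha_k,h_k)$, every discrete solution satisfies*

$$\begin{aligned}
\|y_\alpha-y_{\alpha,h}\|_Y&\ge c\big(\delta_{2,k}+\omega_\alpha(\tau_k)\big),\\
\|p_\alpha-p_{\alpha,h}\|_\infty&\ge c\big(\delta_{2,k}+\delta_{\infty,k}+\omega_\alpha(\tau_k)\big),\\
\|u_\alpha-u_{\alpha,h}\|_1&\ge c\,\psi_\alpha(\tau_k),\\
\|u_\alpha-u_{\alpha,h}\|_2&\ge c\,\beta_\alpha(\tau_k)\sqrt{m_\alpha(\tau_k)},
\end{aligned}$$

*with an absolute constant $c>0$.*

*Proof.* Apply Lemma 3.1 to each triple, and mark the resulting objects with the index $k$. Since $s_k\le\max\{\tau_k,\alpha_k^\nu\}\to0$, we may pass to a subsequence with $s_{k+1}\le\ell_k/2$. Then both $s_k$ and $\ell_k$ decrease at least by the factor two in each step.

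Let $D\subset\mathbb R$ be a bounded disjoint union of the sets $\hat D_j$ and an interval $Q$ of length one. On $Q$ we put $u_a=u_b=1$. With $Y:=\mathbb R\times\mathbb R\times\ell^2(\mathbb N;\mathbb R^3)$, define

$$Su:=\Big(0,\ \int_Qu,\ (\hat S_ju)_{j\ge1}\Big),\qquad z:=\big(1,\ 0,\ (\hat z_j)_{j\ge1}\big).$$

The geometric decay of $s_j$ gives $z\in Y$. The blocks are disjoint and the functions $\phi_i$ are uniformly bounded, so $S^*\in\mathcal L(Y,L^\infty(D))$.

The problem decouples into its blocks, and $p_0=1$ on $Q$. For $\epsilon<1$, the set $\{|p_0|\le\epsilon\}$ meets only those sets from Lemma 3.1(a) that have $\rho\le8\epsilon$. Its measure is therefore at most $6(8\epsilon)^\kappa/(1-2^{-\kappa})$. As $|D|<\infty$, Assumption 1 follows.

Extend $f_k$ by zero. For an integer $n_k\ge k$ put

$$S_{h_k}u:=\Big((f_k,u),\ (1+\delta_{2,k})\int_Qu,\ (\hat S_1u,\dots,\hat S_{n_k}u,0,0,\dots)\Big).$$

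For every $u\in U_{ad}$ we have $|(f_k,u)|\le7\delta_{2,k}$ and

$$\begin{aligned}
\|(S-S_{h_k})u\|_Y&\le|(f_k,u)|+\delta_{2,k}+\sum_{j>n_k}|\hat S_ju|,\\
(S^*-S_{h_k}^*)(S_{h_k}u-z)&=\big(1-(f_k,u)\big)f_k-\delta_{2,k}(1+\delta_{2,k})1_Q-\sum_{j>n_k}\hat S_j^*\hat z_j.
\end{aligned}$$

As $n_k\to\infty$, the first sum tends to zero uniformly in $u$, and the second tends to zero in $L^\infty(D)$. For large $n_k$, Lemma 3.1(b) thus gives Assumption 2 with the stated bounds.

The discrete problem decouples as well. For $\alpha=\alpha_k$, its restriction to $\hat D_k$ is the perturbed problem of Lemma 3.1(c). In addition, the second component of the state error has modulus $\delta_{2,k}$. Since $\delta_{2,k}\le\delta_{\infty,k}$, all four lower bounds follow. $\square$

Multiplying $\delta_2$ and $\delta_\infty$ by $C\ge1$ increases $\tau$ by at most the factor $C^2$. By (2.4), the lower bounds therefore match Theorem 2.5 up to constants. In particular, we can identify the best rates that are uniform in $\alpha$.

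**Corollary 3.3.** *Let $\kappa<1$. In the class of problems satisfying Assumptions 1 and 2, the exponents $\theta$ and $(1+\theta)/2$ in Corollary 2.6(iii) cannot be increased, even if $\delta_2=\delta_\infty$. The estimate*

$$\sup_{\alpha\in[0,1]}\|u_\alpha-u_{\alpha,h}\|_1=O\big((\delta_2+\delta_\infty)^\kappa\big)$$

*holds for all problems in this class if and only if $\kappa\le(\sqrt5-1)/2$.*

*Proof.* Take $\delta_{2,k}=\delta_{\infty,k}=\delta_k\to0$. Then $\tau_k=\delta_k$, since $m_\alpha(t)\le1$ for $t\le1$. Choose $\alpha_k\in\{0,\delta_k^{2/(3-\kappa^2)}\}$ so that the maximum in (2.13) is attained. Then $\psi_{\alpha_k}(\tau_k)=\delta_k^\theta$ and $\omega_{\alpha_k}(\tau_k)=\delta_k^{(1+\theta)/2}$, and Theorem 3.2 applies.

Finally, $\theta=\kappa$ is equivalent to $(\kappa-1)(\kappa^2+\kappa-1)\ge0$. For $\kappa<1$ this means $\kappa^2+\kappa\le1$. $\square$

For $(\sqrt5-1)/2<\kappa<1$, regularization can thus lower the order of the discretization error below its value at $\alpha=0$.

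**Remark 3.4.** Let $\kappa<1$ and $\tau_k\le\alpha_k^{(3-\kappa^2)/2}$. In our example, $u_{\alpha_k}$ then lies strictly between the bounds on a set of measure at least $\alpha_k^{\kappa(1+\kappa)/2}/16$. So Assumption 1 does not imply the condition $\mu\{u_a<u_\alpha<u_b\}\le c\alpha^\kappa$ introduced in [2]. This remains true if the auxiliary intervals $P$ and $Q$ are dropped, in which case $u_a=-1$ and $u_b=1$ everywhere. For $\kappa>1$ and such bounds, the two conditions are equivalent at bang-bang solutions [2, Corollary 18].

## 4 Application to an elliptic optimal control problem

Let $\Omega\subset\mathbb R^n$, $n\in\{2,3\}$, be a bounded convex polytope, and let the control region $D$ be open with $\overline D\subset\Omega$. Let $G$ be the solution operator of $-\Delta v=f$ with homogeneous Dirichlet data. Let $G_h$ be its Galerkin approximation by continuous piecewise linear elements on a conforming quasi-uniform family of triangulations. We take

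$$Y=L^2(\Omega),\qquad Su=G(1_Du),\qquad S_hu=G_h(1_Du),\qquad z\in L^\infty(\Omega).$$

Then $S^*\xi=(G\xi)|_D$ and $S_h^*\xi=(G_h\xi)|_D$. The $H^2$-regularity on convex domains gives $S^*\in\mathcal L(Y,L^\infty(D))$.

### 4.1 A-priori estimate of the residual

We need an interior $L^q$ estimate with explicit dependence on $q$. It follows by standard arguments from a theorem of Diening, Rolfes and Salgado [4, Theorem 3.1]. In the present setting, that theorem states that the Ritz projection $R_h$ satisfies

$$|\nabla R_hv|\le c\,\mathcal M[\nabla v]\quad\text{a.e. in }\Omega,\qquad\text{for all }v\in W_0^{1,1}(\Omega), \tag{4.1}$$

where $\mathcal M$ is the Hardy–Littlewood maximal operator.

We also use three classical facts. The norm of $\mathcal M$ on $L^q$ is bounded uniformly for $q\ge2$. The Calderón–Zygmund constants on $L^q$ and $L^{q'}$ are at most $cq$ for $q\ge2$ [10]. The Scott–Zhang interpolant $I_h$ satisfies the usual local error estimates with constants independent of the Lebesgue exponent [9].

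**Lemma 4.1.** *There are $c,h_0>0$ such that, for all $q\in[2,\infty)$, $h\le h_0$ and $f\in L^\infty(\Omega)$,*

$$\|(G-G_h)f\|_{L^q(D)}\le c\,q^2h^2\|f\|_{L^\infty(\Omega)}.$$

*Proof.* Let $\|f\|_{L^\infty(\Omega)}=1$, $v:=Gf$ and $\varepsilon:=v-R_hv$. Fix open sets $D\Subset D_1\Subset D_2\Subset D_3\Subset\Omega$. Regularity theory gives $\|v\|_{H^2(\Omega)}\le c$ and $\|\nabla^2v\|_{L^q(D_3)}\le cq$.

Apply (4.1) to $v-I_hv$, and split the gradient of this function into its parts inside and outside $D_2$. For small $h$ we obtain

$$\|\nabla\varepsilon\|_{L^q(D_1)}\le c\big(\|\nabla(v-I_hv)\|_{L^q(D_2)}+\|\nabla(v-I_hv)\|_{L^1(\Omega)}\big)\le cqh.$$

Moreover, $\|\nabla\varepsilon\|_{L^2(\Omega)}\le ch$.

Now let $g\in L^2(D)$ with $\|g\|_{q'}\le1$, extended by zero, and let $Ng$ be its Newtonian potential. Fix $\zeta\in C_c^\infty(D_1)$ with $\zeta=1$ near $\overline D$. Write $Gg=v_1+v_2$ with $v_1:=\zeta\,Ng$.

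On the support of $\nabla\zeta$, both $Ng$ and $\nabla Ng$ are bounded by $c\|g\|_1\le c$. Hence $\|\nabla^2v_1\|_{L^{q'}(\Omega)}\le cq$. The function $-\Delta v_2=2\nabla\zeta\cdot\nabla Ng+(\Delta\zeta)Ng$ is bounded by $c$, so $\|v_2\|_{H^2(\Omega)}\le c$.

For small $h$, the function $v_1-I_hv_1$ is supported in $D_1$. Galerkin orthogonality then yields

$$(\varepsilon,g)=\sum_{i=1}^2\int_\Omega\nabla\varepsilon\cdot\nabla(v_i-I_hv_i)\,dx\le cqh\cdot cqh+ch\cdot ch.$$

Taking the supremum over $g$ proves the claim. $\square$

### 4.2 Error estimates for the control problem

**Theorem 4.2.** *In the setting of this section, let Assumption 1 hold. For $\alpha\in[0,1]$ and $h\le h_0$ put*

$$q:=2+|\log(\alpha+h^2)|,\qquad t:=q^2h^2.$$

*Then, with $c$ independent of $\alpha$ and $h$,*

$$\begin{aligned}
\|y_\alpha-y_{\alpha,h}\|_{L^2(\Omega)}&\le c\big(h^2+\omega_\alpha(t)\big),\\
\|u_\alpha-u_{\alpha,h}\|_1&\le c\,\psi_\alpha(t),\\
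\|u_\alpha-u_{\alpha,h}\|_2&\le c\,\beta_\alpha(t)\sqrt{m_\alpha(t)}.
\end{aligned}$$

*In particular, if $\kappa=1$, then*

$$\|y_\alpha-y_{\alpha,h}\|_{L^2(\Omega)}+\|u_\alpha-u_{\alpha,h}\|_1+\sqrt{\alpha+h^2}\,\|u_\alpha-u_{\alpha,h}\|_2\le c\,h^2\big(2+|\log(\alpha+h^2)|\big)^2. \tag{4.2}$$

*Proof.* The standard $L^2$ estimate gives $\|e\|_Y\le ch^2$. The standard bound $\|(G-G_h)f\|_{L^\infty(\Omega)}\le ch^{2-n/2}\|f\|_{L^2(\Omega)}$ shows that $y_{\alpha,h}-z$ is bounded in $L^\infty(\Omega)$, uniformly in $\alpha$ and $h$. Hence $\|r\|_q\le ct$ by Lemma 4.1.

For every $\Lambda\ge1$ we have $\sigma_\alpha(\Lambda t)\ge\max\{\alpha,h^2\}\ge\exp(-q)$, and therefore $m_\alpha(\Lambda t)^{1/q}\ge\exp(-\kappa)$. So (2.8) holds with $t_1=t_2=\Lambda t$ for a fixed, sufficiently large $\Lambda$. Proposition 2.4 and (2.4) give the first three estimates.

If $\kappa=1$, then $\psi_\alpha(t)=\omega_\alpha(t)=t$ and $\beta_\alpha(t)\sqrt{m_\alpha(t)}=t/\sqrt{\max\{\alpha,t\}}$. This proves (4.2). $\square$

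Assumption 1 holds with $\kappa=1$ if $\nabla p_0\ne0$ at every zero of $p_0$ in $\overline D$, compare [1, Lemma 3.2]. Estimate (4.2) is of order $h^2$ for fixed $\alpha>0$, and it is never worse than $h^2|\log h|^2$.

For $\alpha=h$, the estimates (1.6) and (1.7) give at best the orders $h^{3/2}$ for the state and $h$ for the control in $L^1$. Estimate (4.2) gives $h^2|\log h|^2$ for both.

## 5 Conclusion

Under the assumptions of [13], Theorem 2.5 bounds the discretization error for all $\alpha\in[0,1]$ and connects the known orders for $\alpha>0$ and $\alpha=0$. For $\delta_2\le\delta_\infty$, it cannot be improved in the abstract setting as $(\alpha,\delta_2,\delta_\infty)\to0$.

The lower bounds use specially constructed operators. We do not claim that a given finite element method attains them, nor that the logarithmic factor in (4.2) is necessary.
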